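# Limits of Generalized Flows for Submodular MRF-MAP with Non-Submodular Clique Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized flows of Arora, Banerjee, Kalra and Maheshwari solve a 2-label MRF-MAP problem exactly when every clique potential is submodular. We ask what survives when only the total energy is submodular, and the energy may first be rewritten over larger cliques of the same pixels. For $m$ cliques of size at most $k$, we show that cliques of size $2km^{1/3}$ always suffice to make the flow bound exact. For every fixed $k\ge 9$ this is optimal up to a constant factor. The examples are submodular polynomials of degree 9 on $n$ pixels for which $\Omega(n)$ levels of the Lasserre hierarchy miss the minimum by any prescribed multiple of the range of the energy. For $k=4$, cliques of size $\Omega((n/\log n)^{1/5})$ can be necessary. Among relaxations whose constraints do not depend on the energy, no linear program of size $2^{n^{\delta}}$ is exact for all submodular energies of order 4, for some $\delta>0$, and no semidefinite program of polynomial size is exact for order 9. These examples have non-local cliques. We also give a local submodular prior of order 4 for which a rewriting fixed in advance is exact for all data terms only if one clique contains every pixel.

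**Index Terms**—Markov Random Field (MRF), Higher Order Cliques, Submodularity, Max Flow Min Cut, Sum of Squares, Lower Bounds

## 1 Introduction

Segmentation, denoising and many other labeling tasks are solved by minimizing an energy. With a set $\mathcal P$ of $n$ pixels and two labels, the MRF-MAP problem is to minimize

$$E(x)=\sum_{p\in\mathcal P}D_p(x_p)+\sum_{c\in\mathcal C}W_c(x_c),\qquad x\in\{0,1\}^{\mathcal P}. \tag{1}$$

Here $D_p$ is a *data term*, $\mathcal C$ is a family of $m$ sets of pixels called *cliques*, and $W_c$ is a *clique potential*. We call the right side of (1) a *representation* of $E$, and the size of its largest clique its *order*. One energy has many representations.

Exact methods based on submodularity fall into two groups.

- *Flow and LP methods.* These require each $W_c$ to be submodular. The basic LP relaxation is then exact [2], [3], [4]. Arora et al. [1] turn its dual into a flow problem with one gadget per clique, prove that max flow equals min cut, and obtain the Generic Cuts (GC) algorithm. Other flow algorithms for this setting appear in [5], [6], [7].
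- *General submodular minimization.* This requires only the sum $E$ to be submodular. It runs in strongly polynomial time [8], but does not exploit the cliques.

One might hope that the first hypothesis is a matter of bookkeeping, so that any submodular energy of small order can be regrouped over somewhat larger cliques and then solved by a flow. For order 3 this is a theorem of Billionnet and Minoux [9]. We determine how large the new cliques must be in general.

Several negative results are close to this question. Recognizing submodularity is co-NP-complete at order 4 [10], and Deza and Hall [11] give a quartic whose submodularity has only high degree sum of squares certificates. These results concern certifying submodularity, whereas we must certify the minimum. Živný, Cohen and Jeavons [12] rule out reducing all submodular quartics to submodular quadratics, but their examples are single cliques, which GC handles. Linear lower bounds on the Lasserre level are known for parity constraints [15], [16] and for the valued constraint languages that simulate them [17], without a promise of submodularity. Rothvoß [18] proves by counting that some matroid polytopes need exponential size LPs, but his argument places no bound on the order. Recent relaxation gaps for submodular quadratics [19], [20] concern continuous variables. We know of no earlier unbounded lower bound on the Sherali–Adams [13] or Lasserre [14] level needed to minimize submodular 2-label energies of fixed order.

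Let $\kappa(E)$ be the least order of a representation of $E$ for which the dual bound of [1] equals $\min E$. The new potentials are arbitrary and may depend on the data terms. Let $\kappa_k(m)$ be the largest $\kappa(E)$ over submodular energies given by at most $m$ cliques of size at most $k$. Our main result is

$$\kappa_k(m)=\Theta(m^{1/3})\qquad\text{for every fixed }k\ge 9.$$

The lower bound holds even for the Lasserre hierarchy, with a number of levels linear in $n$. Polynomial growth of $\kappa_k(m)$ begins exactly at $k=4$. Through the lifting theorems of [25], [26], the examples also give size lower bounds for LP and SDP relaxations whose constraints do not depend on the energy. Every one of these energies can nevertheless be minimized in strongly polynomial time.

The construction uses two familiar devices: products of parity instances, and adding a strictly submodular term to make a function submodular (see, e.g., [27]). The added term normally costs more than the integrality gap that it is meant to preserve. Our observation is that for a product of *three* parity instances the cost is negligible, because any two pixels leave one factor untouched. Blekherman's convex forms that are not sums of squares [21] are a continuous analogue of the phenomenon.

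Section 2 defines the flow bound and relates it to the hierarchies. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats general relaxations, and Section 6 treats local priors. Section 7 states what remains open. The lemmas are proved in the Appendix.

## 2 Flow Bound and Flow Order

We identify a labeling $x$ with the set $S=\{p:x_p=1\}$, and a function of $x$ with its multilinear polynomial. Write $f(p\mid S)=f(S\cup\{p\})-f(S)$. For $p\ne q$ let

$$d_{pq}f=-\frac{\partial^2 f}{\partial x_p\,\partial x_q}.$$

This function does not depend on $x_p$ or $x_q$. The function $f$ is submodular if and only if $d_{pq}f\ge0$ on all labelings, for all $p\neq q$.

For an ordering $\pi$ of the pixels, let $P_p$ be the set of pixels before $p$. The *greedy vector* of $f$ is $z^\pi_p=f(p\mid P_p)$, and we write $z(S)=\sum_{p\in S}z_p$. We use two facts of Edmonds [23] about a submodular $f$.

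- **(G1)** $f(S)\ge f(\emptyset)+z^\pi(S)$ for all $S$, with equality on initial segments of $\pi$.
- **(G2)** Some convex combination $z$ of greedy vectors satisfies $\min f=f(\emptyset)+\sum_p\min(z_p,0)$.

### 2.1 The Dual Problem

The dual in [1, Section 2] has variables $V_{c,p,l}$ for $p\in c$ and $l\in\{0,1\}$. They must satisfy the *dual feasibility constraints*

$$\sum_{p\in c}V_{c,p,x_p}\le W_c(x_c)\qquad\text{for all }c\text{ and }x_c .$$

Put $h_p(l)=D_p(l)+\sum_{c\ni p}V_{c,p,l}$. The *flow bound* $\Phi$ of the representation is the maximum of $\sum_p\min_l h_p(l)$. Every flow in the gadget graph of [1] gives a feasible $V$, so no rule for augmenting or redistributing flow can certify more than $\Phi$. For an optimal $V$ we have

$$E(x)-\Phi=\sum_p\Big(h_p(x_p)-\min_l h_p(l)\Big)+\sum_c\Big(W_c(x_c)-\sum_{p\in c}V_{c,p,x_p}\Big), \tag{2}$$

and every bracket is nonnegative. The representation is *exact* if $\Phi=\min E$. It is shown in [1, Sections 4 and 5] that representations with submodular potentials are exact.

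**Definition 2.1.** *The* flow order *$\kappa(E)$ is the least $r\ge1$ such that $E$ has an exact representation of order at most $r$.*

### 2.2 Relation to the Hierarchies

Let $J_r$ be the cone of sums of nonnegative functions that each depend on at most $r$ pixels. Let $\Sigma_r$ be the cone of sums of squares of polynomials of degree at most $r$, viewed as functions on labelings. The Sherali–Adams and Lasserre bounds of level $r$ are

$$\mathrm{SA}_r(E)=\sup\{\lambda:E-\lambda\in J_r\},\qquad \mathrm{Las}_r(E)=\sup\{\lambda:E-\lambda\in\Sigma_r\}.$$

The following relations are standard.

**Lemma 2.2.** *Every representation of order at most $r$ satisfies*

$$\Phi\le \mathrm{SA}_r(E)\le\mathrm{Las}_r(E)\le\min E.$$

*Moreover, $\kappa(E)\le r$ if and only if $E-\min E\in J_r$.*

If a linear functional $L$ has $L(1)=1$ and is nonnegative on $J_r$, then $\mathrm{SA}_r(E)\le L(E)$. The same holds for $\Sigma_r$ and $\mathrm{Las}_r$. Our lower bounds on $\kappa$ come from such functionals.

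## 3 Upper Bound on the Flow Order

The obstacle to a small flow order is a pair of pixels whose second derivative involves many other pixels. A few such pairs at each pixel can be tolerated.

**Lemma 3.1.** *Let $f$ be submodular, and let $H$ be a graph on its pixels with maximum degree at most $\rho$. Suppose that $d_{pq}f$ depends on at most $\ell$ pixels whenever $p$ and $q$ are not adjacent in $H$. Then $\kappa(f)\le\max(\rho+1,\ell+2)$.*

The function $d_{pq}E$ involves only the cliques that contain both $p$ and $q$. Taking $H$ to have no edges gives:

**Corollary 3.2.** *Let $E$ be submodular and $u\ge2$. If, for every pair of pixels, the cliques containing that pair together cover at most $u$ pixels, then $\kappa(E)\le u$.*

For example, $w\times w$ image patches give $\kappa(E)\le(2w-1)^2$.

Now let $E$ be any submodular energy with $m\ge1$ cliques of size at most $k$, where $k\ge2$. Put $\tau=m^{1/3}$. Call a pair of pixels *heavy* if it lies in more than $\tau$ cliques. There are at most $\binom k2m/\tau=\binom k2\tau^2$ heavy pairs. Let $B$ be the set of pixels that lie in more than $k\tau$ heavy pairs. Then

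$$|B|\le \frac{2\binom k2\tau^2}{k\tau}=(k-1)\tau .$$

Fixing a labeling $a$ of $B$ leaves a submodular function $E_a$ of the other pixels. Apply Lemma 3.1 to $E_a$, with the heavy pairs outside $B$ as the edges of $H$. We may take $\rho=k\tau$ and $\ell=(k-2)\tau$. Hence $E_a-\min E_a$ is a sum of nonnegative functions of at most $k\tau+1$ pixels each. Substitute these sums into

$$E-\min E=\sum_a\mathbf 1[x_B=a]\,\Big((E_a-\min E_a)+(\min E_a-\min E)\Big).$$

Every resulting term is nonnegative and depends on at most $(2k-1)\tau+1\le 2k\tau$ pixels. By Lemma 2.2 we have proved:

**Theorem 3.3.** *A submodular energy with $m\ge1$ cliques of size at most $k$, where $k\ge 2$, has $\kappa(E)\le 2km^{1/3}$.*

The gadget of [1] also requires uniform labelings to cost zero. To arrange this, apply the theorem to $E-E(\emptyset)-z$, with $z$ from (G2). This function has the same cliques as $E$, is nonnegative, and vanishes on both uniform labelings. Its nonnegative summands therefore vanish there too. With these summands as potentials and $E(\emptyset)+z$ as the data terms, $V=0$ attains $\min E$.

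The new potentials depend on the data terms. Section 6 shows that this dependence cannot be avoided.

## 4 Energy Construction

### 4.1 Frustrated Cliques

We use spins $y_p=2x_p-1$ and write $y_c=\prod_{p\in c}y_p$. Let $\mathcal C$ be a family of $m$ cliques of size exactly $k\ge2$, with signs $\sigma_c\in\{\pm1\}$. Let $m_{pq}$ be the number of cliques that contain both $p$ and $q$.

**Definition 4.1.** *The signed family is* $\varepsilon$-frustrated *if, for all $p\ne q$ and all $y\in\{\pm1\}^{\mathcal P}$,*

$$\Big|\sum_{c\supseteq\{p,q\}}\sigma_cy_c\Big|\le\varepsilon\,m_{pq}.$$

We give each clique a parity term and a weak Potts term:

$$E=\frac1{\varepsilon k^2m}\sum_{c\in\mathcal C}\Big[\varepsilon+\varepsilon\sum_{\{p,q\}\subseteq c}(1-y_py_q)-\sigma_cy_c\Big]. \tag{3}$$

For $k\geq 3$ and $\varepsilon<1$, none of these potentials is submodular. Frustration makes their violations cancel in the sum.

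**Lemma 4.2.** *Let the family be $\varepsilon$-frustrated, with $\varepsilon>0$.*

1. *The energy (3) is submodular and takes values in $[0,1]$.*
2. *Let $L$ be a linear functional with $L(1)=1$, with $L(y_py_q)\ge-1$ for all $p\ne q$, and with $L(\sigma_cy_c)=\alpha$ for all $c$. Then $L(E)\le1-\alpha/(\varepsilon k^2)$.*

It remains to find families for which $\alpha$ is much larger than $\varepsilon$.

### 4.2 Cliques of Size Nine

We use the following result of Grigoriev [15] and Schoenebeck [16]. For every $\varepsilon>0$ there are constants $K,\gamma>0$ such that, for all large $N$, there is a nonempty family $\mathcal T$ of at most $KN$ signed triples on $N$ spins with two properties.

- **(P1)** $\big|\sum_{e\in\mathcal T}\sigma_ey_e\big|\le\varepsilon|\mathcal T|$ for all $y$.
- **(P2)** With $r=\lfloor\gamma N\rfloor$, some linear functional $L_0$ on the polynomials of degree at most $2r$ is nonnegative on $\Sigma_r$ and has $L_0(1)=L_0(\sigma_ey_e)=1$ for all $e\in\mathcal T$.

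Property (P1) is usually stated without the absolute value. The two forms agree, since negating all spins negates the sum.

Take three disjoint copies of the $N$ spins, so that $n=3N$. For every $(e_1,e_2,e_3)\in\mathcal T^3$ form a clique from $e_1$ in the first copy, $e_2$ in the second and $e_3$ in the third. Give it the sign $\sigma_{e_1}\sigma_{e_2}\sigma_{e_3}$. This yields $m\le K^3N^3$ cliques of size 9.

*The family is $\varepsilon$-frustrated.* A pair $\{p,q\}$ misses one of the copies, say the third. The cliques containing the pair are then indexed by $Z\times\mathcal T$ for some $Z\subseteq\mathcal T^2$. Their signed sum is the product of a sum over $Z$ and a sum over $\mathcal T$. By (P1), its absolute value is at most $|Z|\cdot\varepsilon|\mathcal T|=\varepsilon m_{pq}$.

*The functional.* Define $L(g)$ by substituting the same spins for all three copies in $g$ and applying $L_0$. The substitution preserves squares and does not raise degrees. So $L(1)=1$ and $L$ is nonnegative on $\Sigma_r$. In particular $L(y_py_q)\ge-1$, because $2+2y_py_q=(y_p+y_q)^2$.

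Put $s_e=\sigma_ey_e$, and let $N$ be large enough that $r\ge6$. We have $L_0((1-s_e)^2)=2-2L_0(s_e)=0$. The Cauchy–Schwarz inequality then gives $L_0((1-s_e)g)=0$ for all $g$ of degree at most $r$. Hence

$$L(\sigma_cy_c)=L_0(s_{e_1}s_{e_2}s_{e_3})=L_0(s_{e_2}s_{e_3})=L_0(s_{e_3})=1 .$$

Lemma 4.2 now applies with $\alpha=1$. Choosing $\varepsilon=1/(81(R+1))$ gives $L(E)\le-R$, and we obtain:

**Theorem 4.3.** *For every $R>0$ there are $K,\gamma>0$ with the following property. For all large $N$ there is a submodular energy $E$ on $3N$ pixels, with at most $K^3N^3$ cliques of size 9, such that*

$$0\le E(x)\le1\ \text{ for all }x,\qquad\text{and}\qquad \mathrm{Las}_{\lfloor\gamma N\rfloor}(E)\le-R .$$

*In particular, every representation of $E$ of order at most $\gamma N$ has flow bound at most $-R$.*

Given a large $m$, take $R=1$ and $N=\lfloor m^{1/3}/K\rfloor$. Then $\kappa(E)>\gamma N$, which matches Theorem 3.3.

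**Theorem 4.4.** *For every fixed $k\ge9$, $\kappa_k(m)=\Theta(m^{1/3})$.*

### 4.3 Cliques of Size Four

A submodular energy of order 3 has a representation of order at most 3 with submodular potentials [9]. To see this, keep each cubic monomial with a negative coefficient as a potential. Replace each $ax_px_qx_r$ with $a>0$ by the submodular potential $a(x_px_qx_r-x_px_q-x_px_r-x_qx_r)$. The remainder is quadratic, and its coefficient of $x_px_q$ is $\max_x(-d_{pq}E(x))\le0$. Hence $\kappa_3(m)\le3$.

For order 4 we use all quadruples, with random signs.

**Lemma 4.5.** *For all large $n$ and every integer $r$ with $4\le r\le n$, the 4-element subsets of $\mathcal P$ can be signed so that*

1. *the family is $(4/\sqrt n)$-frustrated, and*
2. *$\big|\sum_{c\subseteq U}\sigma_cy_c\big|\le\theta$ for all $y$ and all $U\subseteq\mathcal P$ with $|U|=r$, where $\theta=r^{5/2}\sqrt{\ln n}$.*

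Define $L$ on spin monomials by $L(1)=1$, by $L(y_c)=\sigma_c/\theta$ for $|c|=4$, and by $L(y_A)=0$ for every other set $A$. If $g$ depends only on a set $U$ of $r$ pixels, orthogonality of the monomials gives

$$L(g)=2^{-r}\sum_{y\in\{\pm1\}^U}g(y)\Big(1+\frac1\theta\sum_{c\subseteq U}\sigma_cy_c\Big).$$

The bracket is nonnegative by Lemma 4.5, so $L$ is nonnegative on $J_r$. Lemma 4.2, with $\alpha=1/\theta$ and $\varepsilon=4/\sqrt n$, gives

$$L(E)\le1-\frac{\sqrt n}{64\,\theta}.$$

This is at most $-R$ when $r^5\ln n\le n/(64(R+1))^2$. Taking the largest such $r$ proves:

**Theorem 4.6.** *For every $R>0$ and all large $n$, there is a submodular energy $E$ of order 4 on $n$ pixels, with values in $[0,1]$, such that $\mathrm{SA}_r(E)\le-R$ for*

$$r=\Big\lfloor\Big(\frac{n}{4096\,(R+1)^2\ln n}\Big)^{1/5}\Big\rfloor .$$

*In particular $\kappa(E)>r$, and $\kappa_4(m)=\Omega\big(m^{1/20}/(\log m)^{1/5}\big)$.*

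## 5 General Relaxations

A more elaborate relaxation could use auxiliary variables and constraints that couple many cliques. We show that this does not help as long as the energy enters only through the objective, as it does in the primal LP of [1].

### 5.1 Linear Programs

We use the model of [24]. An *LP relaxation of size $s$* for a class of energies on $n$ pixels consists of

- a polyhedron $Q$, given by $s$ inequalities and any number of equations,
- a point $v(x)\in Q$ for each labeling $x$, and
- an affine function $\ell_E$ for each $E$ in the class, with $\ell_E(v(x))=E(x)$.

Only $\ell_E$ depends on $E$. The bound given by the relaxation is $\inf_Q\ell_E$.

The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices that sum to it. Kothari, Meka and Raghavendra [25, Theorem 1.7] prove the following, for certain constants $c_0,C_0>0$ and explicit functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$. Let $f\ge0$ be a function of $N$ spins with mean 1 and $f+1/N\notin J_r$, and let $b\ge C_0\log_2N$. Then the matrix

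$$M(\xi,\eta)=f\big(g_b(\xi_1,\eta_1),\dots,g_b(\xi_N,\eta_N)\big),\qquad \xi,\eta\in(\{0,1\}^b)^N,$$

has nonnegative rank at least $2^{c_0b(r-8\deg f)}$.

Fix $R>0$. For large $n$, put $N=\lfloor(n/2)^{1/(C_0+1)}\rfloor$ and $b=\lceil C_0\log_2N\rceil$, so that $N2^b\le n$. Take $E$ and $r$ from Theorem 4.6 on $N$ pixels, with $2R+2$ in place of $R$. Let $\mu\in[R,R+1]$ be the mean of $E+R$, and put $f=(E+R)/\mu$. If $f+1/N$ were in $J_r$, then $\mathrm{SA}_r(E)\ge-R-\mu/N\ge-2R-1$, a contradiction. So $M$ has nonnegative rank at least $2^{c_0b(r-32)}$.

Name $N2^b$ of the $n$ pixels by the pairs $(i,\beta)$ with $1\le i\le N$ and $\beta\in\{0,1\}^b$. Let $E_\eta$ be a copy of $E$ on the pixels $(i,\eta_i)$. It is submodular, has order 4 and takes values in $[0,1]$. Let $x^\xi$ be a labeling that gives pixel $(i,\beta)$ the spin $g_b(\xi_i,\beta)$. Then

$$E_\eta(x^\xi)+R=\mu\,M(\xi,\eta).$$

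Suppose the relaxation gives a bound of at least $-R$ for every $E_\eta$. We apply the factorization argument of Yannakakis [28]. By Farkas' lemma, each $\ell_{E_\eta}+R$ agrees on $Q$ with a nonnegative combination of the constant 1 and the $s$ slacks. Evaluating at the points $v(x^\xi)$ shows that $M$ has nonnegative rank at most $s+1$. Since $r=\Omega((N/\log N)^{1/5})$, the following holds with $\delta=1/(6C_0+6)$.

**Theorem 5.1.** *There is $\delta>0$ such that, for every $R>0$ and all large $n$, every LP relaxation of size at most $2^{n^\delta}$ for the submodular energies of order 4 on $n$ pixels gives a bound below $-R$ on some such energy with values in $[0,1]$.*

### 5.2 Semidefinite Programs

We use the model of Lee, Raghavendra and Steurer [26], which captures semidefinite relaxations whose constraints do not depend on the instance. An *SDP relaxation of size $s$* is an $s$-dimensional space $\mathcal U$ of functions on labelings, which we take to contain the constants. Its bound for $E$ is the supremum of the $\lambda$ for which $E-\lambda$ is a sum of squares of members of $\mathcal U$.

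The *psd rank* of a matrix is the least $s$ such that its entries can be written as $\operatorname{tr}(A_iB_j)$, with $A_i,B_j$ positive semidefinite of order $s$. Let $f\ge0$ be a function of $N$ pixels with $f\notin\Sigma_r$. Form the matrix with entries $f(x_A)$, whose rows are the $N$-element subsets $A$ of the $n$ pixels and whose columns are the labelings $x$. By [26, Theorem 1.8], for $n\ge2N$ its psd rank is at least $C_f(n/\log n)^{r/2}$, where $C_f>0$ depends only on $f$.

Fix $R,a>0$ and an integer $r>2a$. Theorem 4.3 gives a submodular energy $E$ of order 9, with values in $[0,1]$ and $\mathrm{Las}_r(E)\le-R-1$. Then $f=E+R$ is nonnegative and is not in $\Sigma_r$.

Suppose $\mathcal U$ gives a bound above $-R$ for every energy $E(x_A)$. Then each $f(x_A)$ is a sum of squares of members of $\mathcal U$. If $u(x)$ is the vector of values of a basis of $\mathcal U$, this means that $f(x_A)=\operatorname{tr}(G_A\,u(x)u(x)^{\mathsf T})$ with $G_A$ positive semidefinite. Hence $s\ge C_f(n/\log n)^{r/2}$, which exceeds $n^a$ for large $n$.

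**Theorem 5.2.** *For all $R,a>0$ and all large $n$, every SDP relaxation of size at most $n^a$ gives a bound of at most $-R$ on some submodular energy of order 9 on $n$ pixels with values in $[0,1]$.*

## 6 Local Priors and Data Independent Representations

Corollary 3.2 gives a small flow order when the cliques are local. In applications, however, a prior is designed once and used with many images, so one would like to regroup it before seeing the data. We show that this can fail completely. The analogous decomposition question for convex functions was studied by Griewank and Toint [22].

Let the pixels be the integers modulo $n$, with $n\ge10$, and put

$$F(x)=-\sum_t w_t(x),\qquad w_t(x)=(x_t\vee x_{t+2})\,x_{t+1}\,x_{t+3}. \tag{4}$$

This prior applies one potential to every window of four consecutive pixels. Differentiating gives

$$\begin{aligned}
d_{t,t+1}F&=(1-x_{t+2})x_{t+3}+(1-x_{t-1})x_{t+2}+(1-x_{t-2})x_{t-1},\\
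d_{t,t+2}F&=x_{t-1}(1-x_{t+1})+x_{t+1}(1-x_{t+3}),\\
d_{t,t+3}F&=x_{t+1}(1-x_{t+2}).
\end{aligned} \tag{5}$$

All other second derivatives vanish, so $F$ is submodular. The potential $-w_t$ violates submodularity on the pair $\{t,t+2\}$, and the preceding window repairs the violation with nothing to spare. This ties all the windows together.

**Lemma 6.1.** *If $G$ and $F-G$ are both submodular, then $G-\lambda F$ is affine for some $\lambda\in[0,1]$.*

Consider a representation of $F$ in which every clique misses some pixel. Suppose all its potentials are submodular. By Lemma 6.1, each $W_c$ is $\lambda_cF$ plus an affine function. If $c$ misses pixel $t$, then $d_{t,t+3}W_c=0$, so $\lambda_c=0$. Then $F$ is affine, which is false. Hence there are a clique $c$ and sets $A,B\subseteq c$ with

$$W_c(A)+W_c(B)<W_c(A\cap B)+W_c(A\cup B). \tag{6}$$

Choose an ordering $\pi$ in which $A\cap B$ and $A\cup B$ are initial segments. Add the data terms $-z^\pi_px_p$, where $z^\pi$ is the greedy vector of $F$. By (G1), both $A\cap B$ and $A\cup B$ minimize the new energy.

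If the flow bound were exact, the bracket of $c$ in (2) would vanish at these two sets. It is nonnegative at $A$ and at $B$, and it differs from $W_c$ by an affine function. This contradicts (6).

On the other hand, the windows containing any given pair cover at most 6 pixels, so Corollary 3.2 applies for all data terms. Together these facts give:

**Theorem 6.2.** *For $n\ge10$, the translation invariant prior $F$ in (4) is submodular, but it is not a sum of submodular functions of fewer than $n$ of its pixels each. Every representation of $F$ of order less than $n$ becomes inexact when suitable data terms are added. However, $\kappa(F+\sum_pD_p)\le6$ for every choice of data terms.*

## 7 Conclusion

The max flow min cut theorem of [1] needs submodularity of the individual potentials. If only the energy is submodular, restoring exactness takes cliques of size $\Theta(m^{1/3})$ in the worst case, for each fixed $k\ge9$. No small LP or SDP with constraints independent of the energy restores it either.

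We have not found the exponent of $\kappa_k(m)$ for $4\le k\le8$, where our bounds place it between $1/20$ and $1/3$. Our semidefinite lower bounds use order 9, and we do not know whether a fixed Lasserre level minimizes every submodular quartic. Theorem 6.2 concerns cliques of the original pixels, and leaves open what auxiliary pixels can do for local priors.

## References

[1] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari, "Generalized flows for optimal inference in higher order MRF-MAP," *TPAMI*, vol. 37, 2015.

[2] M. C. Cooper, "Minimization of locally defined submodular functions by optimal soft arc consistency," *Constraints*, vol. 13, 2008.

[3] T. Werner, "High-arity interactions, polyhedral relaxations, and cutting plane algorithm for soft constraint optimisation (MAP-MRF)," in *CVPR*, 2008.

[4] V. Kolmogorov, J. Thapper, and S. Živný, "The power of linear programming for general-valued CSPs," *SIAM J. Comput.*, vol. 44, 2015.

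[5] V. Kolmogorov, "Minimizing a sum of submodular functions," *Discrete Appl. Math.*, vol. 160, 2012.

[6] A. Fix, T. Joachims, S. Park, and R. Zabih, "Structured learning of sum-of-submodular higher order energy functions," in *ICCV*, 2013.

[7] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, "Decomposable submodular function minimization via maximum flow," in *ICML*, 2021.

[8] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, 2000.

[9] A. Billionnet and M. Minoux, "Maximizing a supermodular pseudoboolean function: A polynomial algorithm for supermodular cubic functions," *Discrete Appl. Math.*, vol. 12, 1985.

[10] G. Gallo and B. Simeone, "On the supermodular knapsack problem," *Math. Program.*, vol. 45, 1989.

[11] A. Deza and G. Hall, "Sum of squares submodularity," arXiv:2510.24550, 2025.

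[12] S. Živný, D. A. Cohen, and P. G. Jeavons, "The expressive power of binary submodular functions," *Discrete Appl. Math.*, vol. 157, 2009.

[13] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[14] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, 2001.

[15] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

[16] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *FOCS*, 2008.

[17] J. Thapper and S. Živný, "The limits of SDP relaxations for general-valued CSPs," arXiv:1612.01147, 2016.

[18] T. Rothvoß, "Some 0/1 polytopes need exponential size extended formulations," *Math. Program.*, vol. 142, 2013.

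[19] S. Burer, K. Natarajan, and R. Willemsen, "On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems," arXiv:2504.03996, 2025.

[20] J. Zhang and G. Wang, "On the Ω(n) SDP relaxation gap for submodular box-constrained quadratic programming," arXiv:2609.03617, 2026.

[21] G. Blekherman, "Convex forms that are not sums of squares," arXiv:0910.0656, 2009.

[22] A. Griewank and Ph. L. Toint, "On the existence of convex decompositions of partially separable functions," *Math. Program.*, vol. 28, 1984.

[23] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[24] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," in *FOCS*, 2013.

[25] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *STOC*, 2017. Numbering as in arXiv:1610.02704.

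[26] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *STOC*, 2015. Numbering as in arXiv:1411.6317.

[27] M. Narasimhan and J. Bilmes, "A submodular-supermodular procedure with applications to discriminative structure learning," in *UAI*, 2005.

[28] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, vol. 43, 1991.

## Appendix

### Proof of Lemma 2.2

Equation (2) shows that $E-\Phi\in J_r$. A nonnegative function of $r$ pixels is the square of its square root, which has degree at most $r$. So $J_r\subseteq\Sigma_r$. Members of $\Sigma_r$ are nonnegative. These facts give the three inequalities, and show that $\kappa(E)\le r$ implies $E-\min E\in J_r$.

Conversely, let $E-\min E\in J_r$. Use its nonnegative summands as clique potentials. Let one data term be the constant $\min E$, and let the others be zero. Then $V=0$ is feasible and has value $\min E$. ∎

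### Proof of Lemma 3.1

Let $z=\sum_\pi a_\pi z^\pi$ be the convex combination in (G2). Then

$$f(S)-\min f=\sum_\pi a_\pi\big(f(S)-f(\emptyset)-z^\pi(S)\big)+\sum_p\big(z_px_p-\min(z_p,0)\big).$$

The last sum lies in $J_1$, so it is enough to treat one ordering $\pi$. Adding the elements of $S$ in this order gives

$$f(S)-f(\emptyset)-z^\pi(S)=\sum_px_p\big[f(p\mid S\cap P_p)-f(p\mid P_p)\big].$$

Fix $p$. Let $q_1,\dots,q_j$ be the members of $P_p$ that are not adjacent to $p$ in $H$, and put $A_i=(S\cap P_p)\cup\{q_1,\dots,q_i\}$. The term of $p$ telescopes to

$$\sum_{i=1}^jx_p(1-x_{q_i})\,(d_{pq_i}f)(A_{i-1})\;+\;x_p\big[f(p\mid A_j)-f(p\mid P_p)\big].$$

All these terms are nonnegative by submodularity.

The labeling $A_{i-1}$ arises from $S$ by setting a fixed collection of pixels to constants. So the $i$-th term depends only on $p$, on $q_i$ and on at most $\ell$ other pixels. The set $A_j$ depends on $S$ only through the neighbours of $p$ in $H$. So the last term depends on at most $\rho+1$ pixels. Lemma 2.2 completes the proof. ∎

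### Proof of Lemma 4.2

1) We have $d_{pq}(1-y_py_q)=4$. Also $d_{pq}y_c=-4y_py_qy_c$ if $p,q\in c$, and $d_{pq}y_c=0$ otherwise. Therefore

$$\varepsilon k^2m\cdot d_{pq}E=4\varepsilon m_{pq}+4y_py_q\sum_{c\supseteq\{p,q\}}\sigma_cy_c\ \ge 0,$$

and $E$ is submodular.

Each clique contains $\binom k2$ pairs. Summing the inequality of Definition 4.1 over all pairs thus gives $|\sum_c\sigma_cy_c|\le\varepsilon m$. If $j$ spins of $c$ are positive, then

$$\sum_{\{p,q\}\subseteq c}(1-y_py_q)=2j(k-j)\in[0,k^2/2].$$

Hence $0\le E\le(2+k^2/2)/k^2\le1$.

2) Since $L(1-y_py_q)\le2$,

$$L(E)\le\frac{\varepsilon+\varepsilon k(k-1)-\alpha}{\varepsilon k^2}\le1-\frac{\alpha}{\varepsilon k^2}. \qquad ∎$$

### Proof of Lemma 4.5

Choose the signs independently and uniformly. By Hoeffding's inequality, a sum of $M$ such signs exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2M)}$.

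For large $n$ we have $m_{pq}=\binom{n-2}2\ge n^2/4$. With $\varepsilon=4/\sqrt n$, a fixed pair and a fixed $y$ violate Definition 4.1 with probability at most $2e^{-\varepsilon^2m_{pq}/2}\le2e^{-2n}$. There are at most $n^22^n$ choices of the pair and $y$.

A set $U$ of size $r$ contains at most $r^4/24$ cliques. A fixed $U$ and a fixed $y\in\{\pm1\}^U$ therefore violate the second property with probability at most $2e^{-12\theta^2/r^4}=2n^{-12r}$. There are at most $(2n)^r$ choices of $U$ and $y$.

Both union bounds tend to zero as $n$ grows, uniformly in $r$. So suitable signs exist. ∎

### Proof of Lemma 6.1

We have $0\le d_{pq}G\le d_{pq}F$ for every pair. So $d_{pq}G$ vanishes wherever $d_{pq}F$ does. In particular, no monomial of $G$ contains two pixels at cyclic distance more than 3. Since $n\ge10$, every monomial of $G$ lies within four consecutive pixels.

It follows that $d_{t,t+3}G$ depends only on $x_{t+1}$ and $x_{t+2}$. By (5) it equals $\lambda_tx_{t+1}(1-x_{t+2})$ for some $\lambda_t\in[0,1]$. Then $G+\sum_t\lambda_tw_t$ has no monomial containing a pair at distance 3 or more. Up to an affine function, we can therefore write

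$$-G=\sum_t\big(\lambda_tw_t+a_tx_tx_{t+1}x_{t+2}+b_tx_tx_{t+2}+e_tx_tx_{t+1}\big).$$

Differentiating gives

$$\begin{aligned}d_{t,t+1}G={}&\lambda_t(1-x_{t+2})x_{t+3}+\lambda_{t-1}(1-x_{t-1})x_{t+2}+\lambda_{t-2}(1-x_{t-2})x_{t-1}\\&+a_tx_{t+2}+a_{t-1}x_{t-1}+e_t .\end{aligned}$$

By (5), this vanishes when $(x_{t-2},x_{t-1},x_{t+2},x_{t+3})$ is $(0,0,0,0)$ or $(1,1,0,0)$. So $e_t=0$ and $a_{t-1}=0$ for every $t$. Consequently

$$d_{t,t+2}G=\lambda_{t-1}(x_{t-1}\vee x_{t+1})-\lambda_tx_{t+1}x_{t+3}+b_t .$$

By (5), this vanishes when $x_{t-1}=x_{t+1}=0$, so $b_t=0$. It also vanishes when $x_{t+1}=x_{t+3}=1$, so $\lambda_{t-1}=\lambda_t$. All the $\lambda_t$ thus have one value $\lambda$, and $G-\lambda F$ is affine. ∎
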